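# Smooth-ReLUs That Respect Stochastic Dominance of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization under $k$th-order stochastic dominance can be made differentiable by replacing each hinge in the integrated cumulative distribution function (cdf) with a smooth-ReLU. We ask which replacements preserve the order being optimized. For $k\ge3$, no smoothing by finite-variance noise does, including Gaussian smoothing and softplus. We then classify the smoothings that work. Every smooth-ReLU is the proximal map of a barrier, and it preserves dominance of every order exactly when the barrier's weight is at least a critical value. That value is zero if and only if the barrier corresponds to a Lévy process without positive jumps. We also give the exact condition for a barrier to work at all weights for each fixed order. Brownian motion yields squareplus, which is the only symmetric solution for any $k\ge3$. With squareplus, every minimizer of the smoothed objective is exactly non-dominated, at any smoothing scale.

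## 1 INTRODUCTION

Multi-objective reinforcement learning compares policies whose returns are random vectors. Stochastic dominance (SD) makes this comparison without selecting a utility function. In its $k$th-order lower-orthant form, it requires one integrated cdf to lie below another, and these cdfs are expectations of products of powers of hinges.

Hinges are inconvenient for gradient methods. In their Orthant Dominance Policy Optimization (ORDO) method, Kaya et al. [2026] substitute a smooth function $\zeta$ for each hinge before taking powers and products. They bound the resulting error for Gaussian smoothing and softplus. They also favor this substitution over convolving the whole kernel, because it is cheap and lies closer to the exact cdf.

An accurate approximation can nevertheless break an order. Let $X$ equal $1$ or $3$ with probabilities $3/4$ and $1/4$, and let $Y$ equal $0$ or $2$ with probabilities $1/4$ and $3/4$. Then $X$ dominates $Y$ in the third order. Yet softplus at a small scale $\mu$ reports a violation of about $(\mu\log2)^2/8$ at threshold $3$. This raises our question: *which smooth-ReLUs never report a violation when dominance holds?*

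**Overview.** We describe $\zeta$ through its *exponent*

$$\psi(v):=1-v\,\zeta^{-1}(1/v),\qquad v>0. \tag{1}$$

Multiplying $\psi$ by a weight $\lambda$ gives a path of smooth-ReLUs that approaches the hinge as $\lambda\downarrow0$, as in a barrier method. Our main result is that this whole path respects SD of every order exactly when $\psi$ is the Laplace exponent of a Lévy process without positive jumps.

**Contributions.**

- We prove a sharp tail obstruction for every $k\ge3$. It excludes Gaussian smoothing and softplus, which can make a dominated policy uniquely optimal on a fixed bandit at all small scales.
- We classify the barrier paths that preserve dominance of a given order, and those that preserve every order. We show that preservation of every order is governed by a critical weight.
- We characterize squareplus as the unique symmetric solution and derive an exact non-dominatedness guarantee. For thresholds restricted to a box, we show that the pseudo-Huber hinge preserves every order.

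## 2 RELATED WORK

Higher-order multivariate SD is classical [O'Brien and Scarsini, 1991], and recent work develops learning methods and tractable relaxations for SD [Cen et al., 2026, Light, 2026]. Our work is closest to Kaya et al. [2026], whose smoothing results concern the values of the integrated cdf. We study the order those values induce. The order also depends on which thresholds are tested [Fishburn, 1976, Wang and Wu, 2025], so we treat both unrestricted and box-restricted thresholds.

Adding independent noise preserves SD and can also create it [Pomatto et al., 2020, Guan et al., 2026]. Those results start from a noise distribution, whereas we need to know when a power of $\zeta$ comes from one. Our preliminary test for a single power combines the representation of multiply monotone functions [Williamson, 1956] with standard risk-apportionment lotteries [Eeckhoudt and Schlesinger, 2006].

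Smoothing the hinge by convolution is standard in complementarity problems [Chen and Mangasarian, 1996], where squareplus is called the Chen–Harker–Kanzow–Smale function. Barron [2021] observes that its second derivative is a Student density with two degrees of freedom, which is the case $k=2$ of (7) below. Related formulas for Student partial moments appear in Bignozzi et al. [2022]. Activation functions are viewed as proximal maps by Combettes and Pesquet [2020], and Samakhoana and Grimmer [2025] characterize optimal smoothings without an order constraint.

Our explicit noise formula is a short consequence of Kendall's identity, which Burridge et al. [2014] use to construct subordinators. Links between Laplace exponents and the Burgers equation appear in Bertoin [1998] and Menon and Pego [2007]. To our knowledge, the classification of dominance-preserving smoothings and the critical weight are new.

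## 3 PRELIMINARIES

Fix an integer $k\ge2$, and write $n:=k-1$ and $c_k:=(n!)^{-d}$. Returns are bounded random vectors in $\mathbb R^d$. Inequalities on derivatives of nonsmooth functions are meant in the sense of distributions.

**Definition 3.1** (Dominance). The $k$th-order cdf of $X$ is

$$F_X^k(m):=c_k\,\mathbb E\prod_{i=1}^d(m_i-X_i)_+^n .$$

We write $X\succeq_kY$ if $F_X^k\le F_Y^k$ on $\mathbb R^d$. For returns in $M:=[0,D]^d$, we write $X\succeq_k^MY$ if the inequality holds on $M$.

The second, weaker relation is the one used by Kaya et al. [2026]. We return to it in Section 6.

**Definition 3.2** (Smooth-ReLU). A smooth-ReLU is a convex function $\zeta:\mathbb R\to[0,\infty)$ with $\zeta(-\infty)=0$ and $\zeta(x)/x\to1$ as $x\to\infty$.

We do not require differentiability. By Lemma B.1, these are exactly the finite functions $\zeta(x)=\mathbb E(x-Z)_+$ for a random variable $Z$, which we call the *noise*. They are nondecreasing and $1$-Lipschitz. Logistic noise gives softplus. The smoothed dominance gap is

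$$\mathcal L_k^\zeta(X,Y,m):=c_k\,\mathbb E\prod_{i=1}^d\zeta(m_i-X_i)^n-c_k\,\mathbb E\prod_{i=1}^d\zeta(m_i-Y_i)^n .$$

**Definition 3.3** (Consistency). We call $\zeta$ *$k$-consistent* if, in every dimension, $X\succeq_kY$ implies $\mathcal L_k^\zeta(X,Y,m)\le0$ for all $m$. We call it *fully consistent* if this holds for every $k\ge2$.

Consistency is preserved by translations, by rescalings $\mu\zeta(\cdot/\mu)$, and by pointwise convergence to another smooth-ReLU.

On $\{\zeta>0\}$, the function $\zeta$ is invertible. Its *bias* at output level $u>0$ is $b(u):=u-\zeta^{-1}(u)$, which is convex, nonincreasing and $o(u)$ at infinity. Equivalently, the exponent $\psi(v)=v\,b(1/v)$ is convex with $\psi(0+)=0$. Every such $\psi$ is the exponent of exactly one smooth-ReLU, namely

$$\zeta(x)=\inf\{u>0:\ u-u\psi(1/u)\ge x\}. \tag{2}$$

Thus $1/\zeta(x)$ is the unique positive root of $xv+\psi(v)=1$, and $\zeta(x)=0$ if there is no root. By (2), pointwise convergence of exponents implies convergence of the smooth-ReLUs.

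**Definition 3.4** (Barrier path). For $\lambda>0$, let $\zeta_\lambda$ be the smooth-ReLU with exponent $\lambda\psi$.

We have $\zeta_1=\zeta$, and $\zeta_\lambda(x)\to x_+$ as $\lambda\downarrow0$. If $B'=-b$ and $B(0):=B(0+)$, then $B$ is convex, and the first-order condition gives

$$\zeta_\lambda(x)=\arg\min_{u\ge0}\ \tfrac12(u-x)^2+\lambda B(u).$$

So $\lambda$ is the weight of a barrier added to the projection that defines the hinge.

## 4 CONSISTENCY REQUIRES HEAVY TAILS

We first show that a consistent substitution must itself be a convolution, with a noise that may depend on $k$. Proofs for this section are in Appendix B.

**Proposition 4.1** (Consistency test). *The following are equivalent:*

1. *$\zeta$ is $k$-consistent.*
2. *$(\zeta^n)^{(k)}\ge0$.*
3. *There is a random variable $W$ with $\zeta(x)^n=\mathbb E(x-W)_+^n$ for all $x$.*

For $k=2$ we may take $W=Z$. Higher orders are much more restrictive.

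**Theorem 4.2** (Tail obstruction). *Let $k\ge3$, and let $\zeta$ be $k$-consistent with nonconstant, mean-zero noise. Then*

$$\liminf_{x\to\infty}\,x\,(\zeta(x)-x)\ \ge\ \frac{k-2}{2}\,\mathbb EW^2\ >\ 0. \tag{3}$$

*Consequently, no nonconstant noise of finite variance gives a $k$-consistent smooth-ReLU.*

Reducing the smoothing scale does not remove the failure, even on a fixed instance.

**Theorem 4.3** (Failure on a fixed bandit). *Let $k\ge3$, $d\ge1$ and $D>0$. There are returns $X\succeq_kY$ in $M$ with different laws, a threshold $m^*\in M$, and $C>0$ with the following property. If $\mathbb EZ=0$, $0<\mathbb E|Z|^n<\infty$ and $f_\mu(x):=\mathbb E(x-\mu Z)_+$, then*

$$\mathcal L_k^{f_\mu}(X,Y,m^*)=\big(C\,(\mathbb EZ_+)^n+o(1)\big)\,\mu^n\qquad(\mu\downarrow0).$$

Consider the bandit with arms $X$ and $Y$, and an incumbent that plays $Y$. For all small $\mu$, every other policy has a positive smoothed worst-orthant violation. The incumbent is therefore the unique minimizer of the smoothed objective, although every other policy dominates it.

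## 5 CLASSIFYING CONSISTENT SMOOTHINGS

We now state the main results. Their proofs are in Appendices C and D.

**Theorem 5.1** (Classification at a fixed order). *For each $k\ge2$, the following are equivalent:*

1. *$\zeta_\lambda$ is $k$-consistent for all sufficiently small $\lambda>0$.*
2. *$\zeta_\lambda$ is $j$-consistent for all $\lambda>0$ and all $2\le j\le k$.*
3. *$(-1)^j\psi^{(j)}\ge0$ on $(0,\infty)$ for all $2\le j\le k$.*

The test in Proposition 4.1 is nonlinear in $\zeta$, but along a barrier path it reduces to linear inequalities in $\psi$. The admissible barriers therefore form a convex cone.

A *Lévy exponent* is a function

$$\psi(v)=av+\tfrac12\sigma^2v^2+\int_{(0,\infty)}\big(e^{-vy}-1+vy\mathbf 1_{\{y\le1\}}\big)\,\Pi(\mathrm dy), \tag{4}$$

where $a,\sigma\in\mathbb R$ and $\Pi$ is a positive measure with $\int\min\{1,y^2\}\,\Pi(\mathrm dy)<\infty$. By the Lévy–Khintchine formula, these are the functions $\log\mathbb Ee^{vL_1}$ for Lévy processes $L$ without positive jumps. Monotone paths are allowed.

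**Theorem 5.2** (Classification at all orders). *Every smooth-ReLU has a critical weight $\lambda_*\in[0,\infty]$ such that, for $\lambda>0$,*

$$\zeta_\lambda\text{ is fully consistent}\iff\lambda\ge\lambda_*.$$

*Moreover, $\lambda_*=0$ if and only if $\psi$ is a Lévy exponent. In that case, let $L$ be the associated process, and let $T_p$ be an independent gamma variable of shape $p$ and rate $1$. For all real $p>0$ and all $x$,*

$$\zeta(x)^p=\mathbb E\Big(x+\frac{L_{T_p}}{T_p}\Big)_+^p. \tag{5}$$

All three regimes occur. Gaussian smoothing and softplus have $\lambda_*=\infty$ by Theorem 4.2, since $\zeta_\lambda(x)-x=o(1/x)$ at every weight. The exponent $v^2+v^4/12$ has $0<\lambda_*\le1$ (Example D.2). Table 1 lists examples with $\lambda_*=0$.

Table 1: **Fully consistent smooth-ReLUs.**

| Smooth-ReLU | Exponent $\psi(v)$ | Process $L$ |
|---|---|---|
| Squareplus (logarithmic barrier) | $\mu^2v^2$ | Brownian motion |
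| Root of $u-\lambda u^{1-\alpha}=x$, for $1<\alpha<2$ | $\lambda v^\alpha$ | $\alpha$-stable |
| Root of $u+\lambda\log u=x$ (entropy barrier) | $\lambda v\log v$ | $1$-stable |
| Pseudo-Huber hinge $\sqrt{x_+^2+\mu^2}-\mu$ | $1-\sqrt{1+2\mu v}$ | Negative of an inverse Gaussian subordinator |

Exponents $v^\alpha$ with $\alpha>2$, such as that of the inverse barrier $1/u$, violate (3). Among power barriers, the logarithmic one is thus the strongest allowed.

The Lévy condition also constrains families that are not barrier paths.

**Corollary 5.3** (Possible leading-order biases). *Let $f_i$ be fully consistent and let $\delta_i\downarrow0$. Suppose $(f_i(x)-x)/\delta_i\to\beta(x)$ locally uniformly on $(0,\infty)$, with $\beta(x)=o(x)$ at infinity. Then $v\beta(1/v)$ is a Lévy exponent. Every Lévy exponent arises in this way.*

Gaussian and logistic noise are symmetric. If we keep symmetry, only one family remains.

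**Theorem 5.4** (Uniqueness of squareplus). *Fix any $k\ge3$, and let $\zeta$ have nonconstant noise symmetric about zero. Its barrier path is $k$-consistent at all weights if and only if, for some $\mu>0$,*

$$\zeta(x)=\tfrac12\Big(x+\sqrt{x^2+4\mu^2}\Big). \tag{6}$$

*This function is fully consistent. For every $n\ge1$, it satisfies $\zeta(x)^n=\int(x-w)_+^n\,q_n(w)\,\mathrm dw$, where*

$$q_n(w)=\frac{\Gamma(n+\frac12)}{2\mu\sqrt\pi\,\Gamma(n)}\Big(1+\frac{w^2}{4\mu^2}\Big)^{-n-1/2}. \tag{7}$$

Substituting squareplus is therefore the same as adding Student noise with $2(k-1)$ degrees of freedom to each objective. For $k\ge3$ this noise has variance $2\mu^2/(k-2)$, so (3) holds with equality.

## 6 CONSEQUENCES FOR ORDO

Kaya et al. [2026] call $Y$ $\epsilon$-almost non-dominated if every competitor $X$ has $\max_{m\in M}(F_X^k-F_Y^k)(m)\ge-\epsilon$. On their box $M=[0,D]^d$, both cdfs vanish at $m=0$, so every $Y$ passes this test. With squareplus, the test becomes informative. Proofs for this section are in Appendix E.

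**Proposition 6.1** (Exact non-dominatedness). *Let $\zeta$ be squareplus with any $\mu>0$, and let $k\ge2$. If $X\succeq_kY$, then*

$$\max_{m\in M}\mathcal L_k^\zeta(X,Y,m)\le-q_n(D)^d\int_M\big(F_Y^k-F_X^k\big), \tag{8}$$

*and the left side is strictly negative unless $X$ and $Y$ have the same law. Hence, for any policy class and any incumbent, a global minimizer of the smoothed worst-orthant violation is not $\succeq_k$-dominated by any other return law in the class.*

Preserving the weaker, box-restricted relation takes one more condition. Call $\zeta$ *box-consistent at order $k$* if, for all $d$ and $D$, the relation $X\succeq_k^MY$ implies $\mathcal L_k^\zeta(X,Y,m)\le0$ on $M$.

**Proposition 6.2** (Box-restricted thresholds). *A smooth-ReLU is box-consistent at order $k$ if and only if it is $k$-consistent and $\zeta(0)=0$. In particular, the pseudo-Huber hinge is box-consistent at every order.*

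*Remark* 6.3 (Cost of consistency). If $\zeta'$ is $\ell$-Lipschitz, then $Z$ has a density bounded by $\ell$. For mean-zero noise, the uniform error from the hinge is $\mathbb E|Z|/2\ge1/(8\ell)$, and squareplus attains $1/(4\ell)$. When $\zeta(0)=0$, the error is $\mathbb EZ\ge1/(2\ell)$, and the pseudo-Huber hinge attains $1/\ell$. In both classes, preserving every order costs at most a factor of two in hinge error.

## 7 CONCLUSION

We classified the barrier paths that respect stochastic dominance, both at each order and at all orders together. The answer identifies two closed-form replacements for softplus: squareplus for unrestricted thresholds, and the pseudo-Huber hinge for box-restricted ones. Our guarantees concern the objective and its minimizers, and do not address the convergence of policy-gradient iterations. Computing the critical weight when it is positive and finite remains open.

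# Supplementary Material

## A NOTATION GUIDE

| Symbol | Meaning |
|---|---|
| $k$, $n=k-1$ | Order of dominance and power of the hinge |
| $Z$, $W$ | Noises representing $\zeta$ and $\zeta^n$ |
| $b$, $\psi$ | Bias and exponent of $\zeta$ |
| $\zeta_\lambda$, $\lambda_*$ | Barrier path and critical weight |
| $u(x,s)$, $V(s)$ | Auxiliary functions defined in Appendix C |

## B ANALYSIS OF THE TAIL OBSTRUCTION

We use the following elementary fact.

**(E)** Suppose $f^{(j)}$ is monotone and $f(x)=o(|x|^j)$ as $x\to\infty$, or as $x\to-\infty$. Then $f^{(j)}$ tends to zero at that end.

Indeed, a nonzero or infinite limit would contradict the growth bound after $j$ integrations.

**Lemma B.1** (Representation, after Williamson). *Let $n\ge1$, and let $f$ be continuous with $f(-\infty)=0$, $f(x)/x^n\to1$ at $+\infty$, and $f^{(n+1)}\ge0$. Then $f(x)=\mathbb E(x-W)_+^n$ for some random variable $W$.*

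*Proof.* The function $f^{(n)}$ is nondecreasing. By (E), it vanishes at $-\infty$, so it is nonnegative. Repeating the argument shows that all lower derivatives vanish at $-\infty$. Integration gives $f(x)=\int(x-w)_+^n\,\nu(\mathrm dw)$ for the positive measure $\nu=f^{(n+1)}/n!$.

Divide by $x^n$ and let $x\to\infty$. Monotone convergence on $w>0$ and dominated convergence on $w\le0$ give $\nu(\mathbb R)=1$. □

*Proof of Proposition 4.1.* Assume statement 1 and fix $h>0$. Let $X$ put mass $2^{1-k}\binom kj$ at $jh$ for odd $j$, and let $Y$ do the same for even $j$. With $\nabla_hf(x):=f(x)-f(x-h)$,

$$\mathbb Ef(m-Y)-\mathbb Ef(m-X)=2^{1-k}\,\nabla_h^kf(m).$$

For $f(x)=x_+^n$, this is nonnegative because $f^{(n)}$ is nondecreasing. Thus $X\succeq_kY$, and consistency gives $\nabla_h^k\zeta^n\ge0$. Dividing by $h^k$ and letting $h\downarrow0$ gives statement 2.

Statement 2 implies statement 3 by Lemma B.1.

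Assume statement 3, and let $\mathbf W$ have $d$ independent coordinates distributed as $W$. By Tonelli's theorem,

$$\mathcal L_k^\zeta(X,Y,m)=\mathbb E\big[(F_X^k-F_Y^k)(m-\mathbf W)\big]. \tag{9}$$

This gives statement 1. □

**Lemma B.2** (Second-moment bound). *Let $n\ge2$, and suppose $f(x)=\mathbb E(x-W)_+^n$ is finite with $f(x)=x^n+o(x^{n-1})$ at $+\infty$. Then*

$$\liminf_{x\to\infty}x^{2-n}\big(f(x)-x^n\big)\ge\binom n2\mathbb EW^2 .$$

*Proof.* By convexity, the integrable variables $x\big((1-W/x)_+^n-1\big)$ decrease to $-nW$ as $x\to\infty$. Their expectations tend to zero, so $\mathbb EW=0$.

Put $r(t):=(1-t)_+^n-1+nt\ge0$. Then $x^{2-n}(f(x)-x^n)=\mathbb E[x^2r(W/x)]$. Since $r(t)/t^2\to\binom n2$ as $t\to0$, Fatou's lemma gives the claim. □

*Proof of Theorem 4.2.* Since $\mathbb EZ=0$, we have $\zeta(x)-x=\mathbb E(Z-x)_+\to0$. Hence

$$\zeta(x)^n-x^n=(n+o(1))\,x^{n-1}(\zeta(x)-x),$$

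and Lemma B.2 gives the first inequality in (3). If $W=0$ almost surely, then $\zeta$ is the hinge, which is excluded.

Finally, a finite-variance noise can be centered by translating $\zeta$. It then satisfies $x\,\mathbb E(Z-x)_+\le\mathbb E[Z^2\mathbf 1_{\{Z>x\}}]\to0$, contradicting (3). □

*Proof of Theorem 4.3.* Let $r:=\min\{1,D/2\}$. Choose a smooth $\chi\ge0$ supported in $[-r,r]$ and equal to $1$ on $[-r/2,r/2]$. Since $n\ge2$,

$$\Delta(t):=\chi(t)\,(t^2-t_+^n)\ge0 .$$

Since $k\ge3$, the signed measure $\nu:=\Delta^{(k)}/n!$ equals $-\delta_0+\varphi(t)\,\mathrm dt$, where $\varphi$ is smooth and supported in $r/2\le|t|\le r$. Integration by parts gives $\nu(\mathbb R)=0$ and $\int(x-t)_+^n\,\nu(\mathrm dt)=\Delta(x)$.

Let $A$ be the common mass of the positive and negative parts $\nu_\pm$. Give $Y_1-D/2$ the law $\nu_+/A$ and $X_1-D/2$ the law $\nu_-/A$, and set all other coordinates to zero. Then

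$$(F_Y^k-F_X^k)(m)=\frac{c_k}{A}\,\Delta(m_1-D/2)\prod_{i>1}(m_i)_+^n\ge0 .$$

At $m^*:=(D/2,D,\dots,D)$,

$$\mathcal L_k^{f_\mu}(X,Y,m^*)=\frac{c_k}{A}\,f_\mu(D)^{n(d-1)}\Big[f_\mu(0)^n-\int f_\mu(-t)^n\varphi(t)\,\mathrm dt\Big].$$

Uniformly over $|t|\ge r/2$, the moment assumption gives

$$0\le f_\mu(t)-t_+\le\mu\,\mathbb E\big[|Z|\mathbf 1_{\{|Z|>r/(2\mu)\}}\big]=o(\mu^n).$$

Since $\int(-t)_+^n\varphi(t)\,\mathrm dt=\Delta(0)=0$, the integral in the brackets is $o(\mu^n)$. Finally, $f_\mu(0)=\mu\,\mathbb EZ_+$ and $f_\mu(D)\to D$. □

## C ANALYSIS AT A FIXED ORDER

### C.1 SUFFICIENCY

We derive the form of Lagrange inversion that we need. Suppose $\zeta$ is positive and $C^\infty$ near $x$. By the implicit function theorem, the equation $u=\zeta(x+su)$ has a smooth solution $u(x,s)$ near $s=0$. Differentiating it gives the Burgers equation $\partial_su=u\,\partial_xu$.

For any smooth $H$, induction then gives

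$$\partial_s^jH(u)=\partial_x^jH_j(u),\qquad\text{where }H_j'(u)=u^jH'(u).$$

Set $v:=1/\zeta(x)$ and $V(s):=v-1/u(x,s)$. The choices $H(u)=-1/u$ and $H(u)=u^n$ give, for every $n\ge1$,

$$(\zeta^n)^{(n+1)}(x)=n\,V^{(n+1)}(0), \tag{10}$$

$$\partial_s^ju^n\big|_{s=0}=\frac n{n+j}\,(\zeta^{n+j})^{(j)}(x). \tag{11}$$

The equation for $u$ can be written as $x/u+\psi(1/u)=1-s$. Differentiating in $s$ yields

$$V'=G(V),\qquad V(0)=0,\qquad G(z):=\frac1{x+\psi'(v-z)}. \tag{12}$$

*Proof of Theorem 5.1, 3 ⇒ 2.* First suppose $\zeta$ is positive and $C^\infty$ on $\mathbb R$. The denominator of $G$ has the expansion

$$x+\psi'(v)-\sum_{j=1}^{k-1}\frac{(-1)^{j+1}\psi^{(j+1)}(v)}{j!}\,z^j+O(z^k).$$

Convexity and $\psi(0+)=0$ give $x+\psi'(v)\ge x+\psi(v)/v=1/v>0$. Each coefficient in the sum is nonnegative. Hence the Taylor coefficients of $G$ are nonnegative through degree $k-1$.

Repeated differentiation of (12) now gives $V^{(j)}(0)\ge0$ for $j\le k$. By (10) and Proposition 4.1, $\zeta$ is $j$-consistent for $2\le j\le k$.

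In general, let $\rho_\delta$ be a smooth probability density supported in $[1-\delta,1+\delta]$, and put

$$\psi^\delta(v):=\int\psi(tv)\rho_\delta(t)\,\mathrm dt+\delta v^2 .$$

This exponent is smooth and satisfies the same sign conditions. Since $\psi^\delta(v)/v\to\infty$ at infinity, its smooth-ReLU is positive and $C^\infty$ on $\mathbb R$. Letting $\delta\downarrow0$ proves the claim for $\zeta$. The same argument applies to $\lambda\psi$. □

### C.2 NECESSITY

The implication 2 ⇒ 1 is immediate. For 1 ⇒ 3, linearization gives the sign of the highest derivative, and a growth bound gives the remaining signs.

**Lemma C.1** (Linearization). *Let $f_i$ be $k$-consistent, let $\delta_i\downarrow0$, and suppose $(f_i(x)-x)/\delta_i\to\beta(x)$ locally uniformly on $(0,\infty)$. Then $h(v):=v\beta(1/v)$ satisfies $(-1)^kh^{(k)}\ge0$.*

*Proof.* The functions $(f_i(x)^n-x^n)/\delta_i$ have nonnegative $k$th derivative on $(0,\infty)$. So does their limit $n\,x^{k-1}h(1/x)$. Now use the classical identity

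$$\frac{\mathrm d^k}{\mathrm dx^k}\big[x^{k-1}h(1/x)\big]=(-1)^kx^{-k-1}h^{(k)}(1/x).$$

Both sides are linear differential expressions in $h$ that agree on monomials, so the identity also holds for distributions. □

**Lemma C.2** (Growth bound). *If $k\ge4$ and $\zeta_\lambda$ is $k$-consistent for all small $\lambda$, then $\psi(v)=O(v^{5/2})$ as $v\to\infty$.*

*Proof.* Convexity gives $\psi(v)\ge v\psi(1)$ for $v\ge1$. Suppose that $\psi(v)/v^{5/2}$ is unbounded above, and let $R_i$ maximize it on $[1,i]$. Then $R_i\to\infty$ and $\psi(R_i)/R_i^{5/2}\to\infty$. For large $i$, the convex functions $\psi_i(v):=\psi(R_iv)/\psi(R_i)$ satisfy

$$\frac{vR_i\psi(1)}{\psi(R_i)}\le\psi_i(v)\le v^{5/2}\qquad(1/R_i\le v\le1).$$

Along a subsequence, they converge on $(0,1)$ to a continuous function $\omega$ with $0\le\omega(v)\le v^{5/2}$.

For $a\in\{1,2\}$, let $f_{i,a}$ be the smooth-ReLU with exponent $a\psi_i$. It equals $R_i\zeta_\lambda(\cdot/R_i)$ with $\lambda=a/\psi(R_i)$, so it is $k$-consistent for large $i$. Since $\psi_i(1)=1$, we have $f_{i,a}(1-a)=1$.

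These functions are $1$-Lipschitz, so a further subsequence converges locally uniformly to nonnegative, nondecreasing functions $f_a$. The limits satisfy $(f_a^n)^{(k)}\ge0$ and

$$f_a\big(u-au\,\omega(1/u)\big)=u\qquad(u>1). \tag{13}$$

It follows that $f_a(x)=x+O(x^{-3/2})$ at infinity. Put $\gamma_a:=f_a(-\infty)^n$. Since $n\ge3$, we have $f_a(x)^n-\gamma_a=x^n+o(x^{n-2})$. Lemmas B.1 and B.2 therefore force

$$f_a(x)^n=\gamma_a+x_+^n .$$

In particular, $\gamma_1=f_1(0)^n=1$. Substituting into (13) gives, for small $v$,

$$1-\big(1-a\,\omega(v)\big)^n=\gamma_av^n\qquad(a=1,2).$$

The case $a=1$ shows that $\omega$ takes every small positive value $t$. Hence $1-(1-2t)^n=\gamma_2\big(1-(1-t)^n\big)$ as polynomials in $t$. The linear coefficients give $\gamma_2=2$, while the leading coefficients give $\gamma_2=2^n$. This is a contradiction. □

*Proof of Theorem 5.1, 1 ⇒ 3.* As $\lambda\downarrow0$, locally uniformly on $(0,\infty)$,

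$$\frac{\zeta_\lambda(x)-x}{\lambda}=b(\zeta_\lambda(x))\longrightarrow b(x). \tag{14}$$

Lemma C.1 gives the required sign for $j=k$, and convexity gives it for $j=2$.

Suppose the sign holds for $j+1$, where $3\le j<k$. Then $(-1)^j\psi^{(j)}$ is nonincreasing. By Lemma C.2 and (E), it tends to zero at infinity, so it is nonnegative. Downward induction completes the proof. □

## D ANALYSIS AT ALL ORDERS

**Lemma D.1** (Increasing the weight). *If $\zeta$ is fully consistent, then it is real-analytic on $\{\zeta>0\}$, and $\zeta_\lambda$ is fully consistent for every $\lambda\ge1$.*

*Proof.* Write $\zeta(x)^n=\mathbb E(x-W_n)_+^n$ for each $n\ge1$. Since $\zeta^n\in C^{n-1}$ for all $n$, the function $\zeta$ is $C^\infty$ where it is positive. Fix $x$ with $a:=\zeta(x)>0$. By (11), the Taylor series of $u(x,s)^n$ at $s=0$ is

$$\sum_{j\ge0}\binom{n+j-1}{j}s^j\,\mathbb E(x-W_{n+j})_+^n . \tag{15}$$

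By Jensen's inequality, each expectation is at most $a^n$. The series therefore converges for $|s|<1$. To identify its sum, we first prove analyticity.

Let $U(s)$ denote the series for $n=1$. For $|s|\le1/4$, we have $|U(s)-a|\le a/3$. So $sU(s)$ has a single zero in this disk, and has modulus at least $a/6$ on its boundary. By Rouché's theorem, it has a holomorphic inverse $s(z)$ on $|z|<a/6$.

Let $P$ be the formal Taylor series of $\zeta$ at $x$. The equation defining $u$ gives $P(sU(s))=U(s)$ as formal series, so $P(z)=U(s(z))$. Cauchy's estimate yields

$$|\zeta^{(j)}(x)|\le\tfrac43\,a\,j!\,(6/a)^j .$$

These bounds are locally uniform in $x$, so $\zeta$ is real-analytic on $\{\zeta>0\}$. Since $\zeta'>0$ there, $b$ is analytic on $(0,\infty)$.

For every $s<1$, the equation $(1-s)u-b(u)=x$ has a unique positive solution, which extends $u(x,s)$. This solution equals $\zeta_\lambda(\lambda x)$ with $\lambda=1/(1-s)$. It is analytic in $s$ because $1-s-b'(u)>0$. Hence (15) sums to $\zeta_\lambda(\lambda x)^n$ for $0\le s<1$.

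Let $N$ be independent of the $W_j$, with $\mathbb P(N=j)=\binom{n+j-1}{j}s^j(1-s)^n$. We have shown that

$$\zeta_\lambda(\lambda x)^n=\mathbb E(\lambda x-\lambda W_{n+N})_+^n .$$

If instead $\zeta(x)=0$, then $x\le-b(0+)$ and $W_j\ge x$ almost surely for every $j$, so both sides vanish. Proposition 4.1 completes the proof. □

*Proof of Theorem 5.2.* **Critical weight.** The set of fully consistent weights is closed in $(0,\infty)$. Applying Lemma D.1 to $\zeta_\lambda$ shows that it is also closed upward. This defines $\lambda_*$.

**Zero critical weight.** By Theorem 5.1, $\lambda_*=0$ if and only if $\psi''$ is completely monotone. Every function of the form (4) has this property.

Conversely, Bernstein's theorem represents a completely monotone function as the Laplace transform of a positive measure on $[0,\infty)$. So we may write

$$\psi''(v)=\sigma^2+\int_{(0,\infty)}e^{-vy}y^2\,\Pi(\mathrm dy).$$

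Since $v\psi'(v)-\psi(v)\ge0$,

$$\int(1-e^{-y}-ye^{-y})\,\Pi(\mathrm dy)\le\int_0^1v\psi''(v)\,\mathrm dv\le\psi'(1)-\psi(1)<\infty .$$

The integrand on the left is comparable to $\min\{1,y^2\}$. Integrating $\psi''$ twice and using $\psi(0+)=0$ gives (4).

**The noise formula.** Fix $x$ and let $\xi_t:=xt+L_t$, whose exponent is $xv+\psi(v)$. If $\xi$ has nonincreasing paths, this exponent is nonpositive and both sides of (5) vanish.

Otherwise, let $\tau_y:=\inf\{t:\xi_t>y\}$, and let $\Phi$ be the positive root of $xv+\psi(v)=1$, so that $\Phi=1/\zeta(x)$. The first-passage formula and Kendall's identity [Bertoin, 1996, Theorem VII.1 and Corollary VII.3] state that, for $t,y>0$,

$$\mathbb Ee^{-\tau_y}=e^{-\Phi y},\qquad t\,\mathbb P(\tau_y\in\mathrm dt)\,\mathrm dy=y\,\mathbb P(\xi_t\in\mathrm dy)\,\mathrm dt .$$

Here $e^{-\infty}=0$, and both identities are immediate for a pure drift. Therefore

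$$\begin{aligned}\mathbb E\Big(\frac{\xi_{T_p}}{T_p}\Big)_+^p&=\frac1{\Gamma(p)}\int_0^\infty\frac{e^{-t}}t\int_{(0,\infty)}y^p\,\mathbb P(\xi_t\in\mathrm dy)\,\mathrm dt\\&=\frac1{\Gamma(p)}\int_0^\infty y^{p-1}e^{-\Phi y}\,\mathrm dy=\zeta(x)^p .\qquad\square\end{aligned}$$

*Proof of Corollary 5.3.* Apply Lemma C.1 for every $k$. The function $h(v)=v\beta(1/v)$ has a completely monotone second derivative and satisfies $h(0+)=0$. By the preceding proof, it has the form (4). The converse follows from Theorem 5.2 and (14). □

*Proof of Theorem 5.4.* Symmetry gives $\zeta(x)-x=\zeta(-x)$, so $\psi'(0+)=b(\infty)=0$. If the barrier path is $k$-consistent, Theorem 5.1 shows that $\psi'$ is concave. Thus $\psi'(v)/v$ is nonincreasing, and so is

$$\frac{\psi(v)}{v^2}=\int_0^1t\,\frac{\psi'(tv)}{tv}\,\mathrm dt .$$

Where $\zeta(x)>0$, setting $v=1/\zeta(x)$ gives

$$\zeta(x)\zeta(-x)=\zeta(x)\big(\zeta(x)-x\big)=\psi(v)/v^2 .$$

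This product is nonnegative and vanishes where $\zeta(x)=0$, so it is nondecreasing on $\mathbb R$. It is also even, and hence equals a constant $\mu^2$. Solving the quadratic gives (6), and $\mu>0$ because the noise is nonconstant.

Conversely, (6) has exponent $\mu^2v^2$, so Theorem 5.2 applies with $L$ equal to $\sqrt2\,\mu$ times a standard Brownian motion. Conditional on $T_n$, the variable $-L_{T_n}/T_n$ is centered Gaussian with variance $2\mu^2/T_n$. Integrating against the gamma density gives (7). □

**Example D.2** (A positive, finite critical weight). Let $\psi(v)=v^2+v^4/12$. Since $\psi'''>0$, Theorem 5.2 gives $\lambda_*>0$. The associated $\zeta$ is positive and smooth on $\mathbb R$. Substituting $x=(1-\psi(v))/v$ in (12), and writing $r:=1/v+v/2$, we find

$$G(z)=\frac1{v(r-z)^2-z^3/3}=\sum_{j\ge0}\frac{(z^3/3)^j}{v^{j+1}(r-z)^{2j+2}}$$

near $z=0$. All Taylor coefficients of $G$ are nonnegative, and hence so are those of $V$. By (10), $\zeta$ is fully consistent, so $\lambda_*\le1$.

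## E ANALYSIS OF THE SMOOTHED ORDO OBJECTIVE

*Proof of Proposition 6.1.* The function $\Delta:=F_Y^k-F_X^k$ is continuous and nonnegative. By (7) and (9),

$$\mathcal L_k^\zeta(X,Y,m)=-\int_{\mathbb R^d}\Delta(z)\prod_{i=1}^dq_n(m_i-z_i)\,\mathrm dz .$$

For $m,z\in M$, each density factor is at least $q_n(D)$. This proves (8).

The integrated cdf determines the law, by differentiation. If the laws differ, then $\Delta\not\equiv0$, so the gap is strictly negative at every $m$. By continuity, its maximum over $M$ is also strictly negative.

For the last claim, let $R$ be the incumbent's return, and suppose $X'\succeq_kX$ with a different law. Since

$$\mathcal L_k^\zeta(X',R,m)=\mathcal L_k^\zeta(X',X,m)+\mathcal L_k^\zeta(X,R,m),$$

the return $X'$ has a strictly smaller objective value than $X$. □

*Proof of Proposition 6.2.* Suppose $\zeta$ is box-consistent. Any two bounded returns and a threshold can be translated together into a large box, so $\zeta$ is $k$-consistent.

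Next take $d=2$, $X=(0,D)$ and $Y=(D,D)$. Both integrated cdfs vanish on $M$, so $X\succeq_k^MY$. At $m=(D,D)$, the smoothed gap is

$$c_k\,\zeta(0)^n\big(\zeta(D)^n-\zeta(0)^n\big).$$

This is positive unless $\zeta(0)=0$.

Conversely, suppose $\zeta$ is $k$-consistent and $\zeta(0)=0$. Then $W\ge0$ almost surely. For $m\in M$, the point $m-\mathbf W$ either lies in $M$ or has a negative coordinate, in which case both cdfs vanish there. Thus (9) is nonpositive whenever $X\succeq_k^MY$.

Finally, the pseudo-Huber hinge vanishes at zero, and its inverse is $\sqrt{u^2+2\mu u}$. Its exponent is therefore $1-\sqrt{1+2\mu v}$, whose second derivative $\mu^2(1+2\mu v)^{-3/2}$ is completely monotone. Theorem 5.1 applies at every order. □
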